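# Exact LTV Embedding of Constant-Drift Linear Observed Systems with Input Biases

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear observed system on a matrix group, with constant drift and constant landmarks, embeds into a linear time-varying (LTV) system. An unknown constant input bias makes the known embedding nonlinear. We show that the state and the bias nevertheless embed exactly into a finite-dimensional LTV system. Its coefficients use the output, the input and $\max(n-2,0)$ input derivatives, where $n$ is the controllability index of the drift and the landmarks. For the ambient matrix system on which embedding-based observers run, we obtain a complete classification: an embedding with $r$ input derivatives exists if and only if $r\ge n-2$ or the biases lie in the solvable radical of the Lie algebra. In all other cases, no smooth finite-dimensional filter using the same signals preintegrates the system exactly. On the group itself, we prove a corresponding necessary condition.

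The embedding yields a state and bias observer that converges globally at any prescribed exponential rate, with no prior bound on the bias. It requires the input and the derivatives used to be bounded, the true trajectory to be uniformly observable, and a polynomial reconstruction cost to be minimized globally. For flat-Earth inertial navigation with both IMU biases, we find the least number of derivatives for every landmark configuration. With one landmark, one gyroscope derivative is necessary and sufficient, and a 27-state Kalman observer is globally exponentially stable under an excitation condition satisfied by generic periodic motions.

## I. Introduction

Linear observed systems on groups [1] model many problems in attitude estimation and navigation. Their structure makes the invariant extended Kalman filter (InEKF) locally stable [2]. Liu and Shen [3] obtained a global result for the subclass with constant drift. They used the Cayley–Hamilton theorem to embed the system into an LTV system, and then reconstructed the group-valued state from a Kalman estimate.

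Real inertial sensors are biased, and a bias multiplies the unmeasured states of this embedding. For the biased problem, [3] therefore uses an extended Kalman filter and states a semi-global result, under a strong excitation condition on the *estimated* trajectory. Other geometric designs improve the linearization [4], [5] or prove local stability [6]. Global results are available when the measurements reveal enough instantaneously, as with vector observations [7], full-state measurements of invariant kinematics [8], or three non-collinear landmarks [9]. It has remained unclear whether a bias destroys LTV embeddability or only invalidates one construction.

Two lines of earlier work bear on this question. The first constructs observer forms. Output injection with input derivatives appears in [10], [11], unknown parameters are treated as constant states in [12], [13], and immersion up to output injection is studied in [14]. The first part of our Theorem 1 applies these classical techniques to a differential equation with noncommuting coefficients. Auxiliary filters enlarge the class of admissible transformations [15]–[17]. For a fixed input, suitable time-dependent coordinates exist quite generally [18]. Our question is whether finitely many states can compute such coordinates for every input.

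The second line derives obstructions from Lie algebras. Finite-dimensionality governs superposition rules [19], and Lie-algebraic conditions for bilinear embeddings are studied in [20]. Unknown parameters are known to produce infinite-dimensional current algebras in stochastic filtering [21]. We use this idea, but it does not by itself settle a problem with output injection. The Lie algebra of a biased rigid body is infinite-dimensional both in cases where an embedding exists and in cases where none does. The task is to isolate the part of this algebra that the output cannot compensate.

We prove the following.

- Every biased system of the class in [3] has an explicit polynomial LTV embedding using $\max(n-2,0)$ input derivatives and no output derivative. Biases in the solvable radical need no derivative at all (Theorem 1).
- For the ambient matrix system these conditions are necessary, even if arbitrary smooth finite-dimensional filters are allowed (Theorem 2). A related necessary condition holds on the group (Theorem 3).
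- Given bounded inputs and input derivatives and a globally solved reconstruction problem, uniform observability of the *true* trajectory gives global exponential convergence of the state and bias estimates (Theorem 4).
- In flat-Earth landmark navigation, the least number of derivatives is one for a single landmark or for landmarks on a non-vertical line, and zero otherwise (Theorem 5). Under persistent excitation no optimization is needed to estimate the body-frame state and the biases (Proposition 1).

Section II fixes definitions and Section III works out an example. Section IV states the embedding and impossibility theorems, Section V constructs the observer, and Section VI treats navigation. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Norms are Euclidean or Frobenius, $\|z\|_\Omega^2=z^\top\Omega z$, and matrices are vectorized when convenient. For $v\in\mathbb R^3$, $v^\times$ is the cross-product matrix. Smooth means $C^\infty$, and inputs are smooth. We write $u^{[r]}=(u,\dot u,\dots,u^{(r)})$, which is empty if $r<0$. The bracket of vector fields is $[V,W]=(\partial W)V-(\partial V)W$.

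### B. Lie Algebra Basics

Let $\mathfrak a$ be a finite-dimensional real Lie algebra. Its radical $\operatorname{rad}\mathfrak a$ is its largest solvable ideal. The stable term of the lower central series $\mathfrak a\supset[\mathfrak a,\mathfrak a]\supset[\mathfrak a,[\mathfrak a,\mathfrak a]]\supset\cdots$ is denoted by $\mathfrak a^\infty$. We use three standard facts [22, Ch. I, §§5–6].

- **(F1)** Every derivation of $\mathfrak a$ preserves $\operatorname{rad}\mathfrak a$.
- **(F2)** The subspace $[\mathfrak a,\operatorname{rad}\mathfrak a]$ acts as zero in every finite-dimensional irreducible representation.
- **(F3)** The quotient $\mathfrak a/\operatorname{rad}\mathfrak a$ has zero center, and each of its ideals $\mathfrak j$ satisfies $[\mathfrak j,\mathfrak j]=\mathfrak j$.

### C. Embeddings and Preintegrators

Consider a smooth system with state $x$, input $u$ and output $Y$ in a Euclidean space.

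**Definition 1.** An *LTV embedding of order $r\ge0$* is a smooth map $\zeta=\pi(x,u^{[r-1]})$ into a Euclidean space that is an injective immersion in $x$ and satisfies, along every solution,

$$\dot\zeta=F(u^{[r]},Y)\,\zeta,\qquad Y=H\zeta. \tag{1}$$

Here $F$ is smooth and $H$ is constant.

A known additive term may be included in (1), since a coordinate equal to one absorbs it. Our lower bounds apply to a much weaker notion, named after IMU preintegration [23].

**Definition 2.** A *preintegrator of order $r$* consists of a smooth filter

$$\dot\xi=\Gamma(\xi,u^{[r]},Y),\qquad \xi\in\mathbb R^q,$$

and a smooth vector-valued map $\Pi(x,\xi,u^{[r-1]})$ that is constant along all joint solutions. We require $\Pi(\cdot,\xi_0,0)$ to be an immersion for some $\xi_0$. The preintegrator has *linear growth* if $\|\Gamma\|\le c(1+\|\xi\|)$, locally uniformly in the other arguments.

Thus a preintegrator expresses the state, at least locally, through known signals and finitely many unknown constants.

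**Lemma 1.** An LTV embedding of order $r$ yields a preintegrator of order $r$ with linear growth.

*Proof.* Take a square matrix $\xi$ with $\dot\xi=-\xi F$, and put $\Pi=\xi\pi$ and $\xi_0=I$. ∎

The same construction gives a preintegrator when $\pi$ and $F$ also depend on the state of an auxiliary filter. Definition 2 therefore covers filtered transformations and dynamic immersions [15]–[17].

### D. Kalman Observer with Forgetting

For $\lambda>0$ we use the standard observer

$$\begin{aligned}\dot{\hat\zeta}&=F\hat\zeta+\Omega^{-1}H^\top(Y-H\hat\zeta),\\ \dot\Omega&=-2\lambda\Omega-F^\top\Omega-\Omega F+H^\top H,\qquad\Omega(0)=I.\end{aligned}\tag{2}$$

Any known additive term is copied into the first equation. If $\Phi$ is the transition matrix of $F$, then

$$\|z\|^2_{\Omega(t)}=e^{-2\lambda t}\|\Phi(0,t)z\|^2+\int_0^te^{-2\lambda(t-\tau)}\|H\Phi(\tau,t)z\|^2\,d\tau. \tag{3}$$

In particular $\Omega\succ0$. The function $V=\|\hat\zeta-\zeta\|_\Omega^2$ satisfies $\dot V=-2\lambda V-\|H(\hat\zeta-\zeta)\|^2$, so

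$$\|\hat\zeta(t)-\zeta(t)\|_{\Omega(t)}\le\epsilon_0e^{-\lambda t},\qquad\epsilon_0:=\|\hat\zeta(0)-\zeta(0)\|. \tag{4}$$

If $F$ is bounded and $(F,H)$ is uniformly observable, (3) gives $\Omega\succeq cI$ for some $c>0$. The observer is then globally exponentially stable (GES).

## III. Introductory Example

Consider a vehicle with attitude $R\in\mathrm{SO}(3)$, position $p$, a biased IMU and one landmark $d_1$:

$$\dot R=R(\omega-b_\omega)^\times,\qquad\ddot p=R(a-b_a)+g,\qquad y=R^\top(d_1-p). \tag{5}$$

The biases are constant and $g\neq0$. Put $v=R^\top\dot p$, $\gamma=R^\top g$, $B=b_\omega^\times$ and $\mathcal D=\frac d{dt}+\omega^\times$. Then

$$\mathcal Dy=By-v,\qquad\mathcal Dv=Bv+\gamma+a-b_a,\qquad\mathcal D\gamma=B\gamma. \tag{6}$$

The product $By$ is harmless because $y$ is measured. The products $Bv$ and $B\gamma$ are not. Adding them as states creates $B^2v$ and $B^2\gamma$, and this process never ends.

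Instead, we change coordinates so that the bias multiplies only measured signals. Define

$$B_1=(\omega\times b_\omega)^\times,\qquad B_2=\big(\dot\omega\times b_\omega+\omega\times(\omega\times b_\omega)\big)^\times.$$

For any signal $z$, we have $\mathcal D(Bz)=B_1z+B\mathcal Dz$ and $\mathcal D(B_1z)=B_2z+B_1\mathcal Dz$. Set

$$w_0=y,\qquad w_1=-v-2By,\qquad w_2=-\gamma+Bv+(B_1+B^2)y. \tag{7}$$

Substitution in (6) gives

$$\begin{aligned}\mathcal Dw_0&=w_1+3By,\\ \mathcal Dw_1&=w_2-3(B_1+B^2)y+b_a-a,\\ \mathcal Dw_2&=B(a-b_a)+(B_2+2B_1B+BB_1+B^3)y.\end{aligned}\tag{8}$$

Since $B^3=-\|b_\omega\|^2B$, the biases enter (8) linearly through the constant vector

$$\theta=\big(b_\omega,\ b_\omega b_\omega^\top,\ \|b_\omega\|^2b_\omega,\ b_a,\ b_\omega\times b_a\big)\in\mathbb R^{18}. \tag{9}$$

Hence $(w_0,w_1,w_2,\theta)$ obeys an exact 27-state LTV system. Its only differentiated signal is $\dot\omega$, which appears in $B_2$. We show below that this construction is general and that $\dot\omega$ cannot be removed.

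## IV. LTV Embedding of Biased Linear Observed Systems

### A. The Class of Systems

Let $G\subset\mathrm{GL}(m,\mathbb R)$ be a matrix Lie group with Lie algebra $\mathfrak g$. Let $A$ be a constant matrix with $e^{tA}Ge^{-tA}=G$ for all $t$, so that $[A,\mathfrak g]\subset\mathfrak g$. Consider

$$\dot\chi=A\chi-\chi A+(u-b)\chi,\qquad\dot b=0,\qquad Y=\chi E. \tag{10}$$

Here $u(t)\in\mathfrak g$, the bias lies in a given subspace $\mathfrak b\subset\mathfrak g$, and the columns of the nonzero constant matrix $E\in\mathbb R^{m\times M}$ are the landmarks. These are the biased Type-2 systems of [3]. Type-1 systems take this form after inverting $\chi$ and changing the signs of $u$ and $b$.

Let the columns of $D\in\mathbb R^{m\times k}$ be a basis of the column span of $E,AE,A^2E,\dots$. Write $AD=DA_0$ and $E=DE_0$. Then $Z=\chi D$ satisfies

$$\dot Z=(A+u-b)Z-ZA_0,\qquad\dot b=0,\qquad Y=ZE_0. \tag{11}$$

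From now on $(A_0,E_0)$ may be any controllable pair. Its controllability index $n$ is the least integer such that $[E_0,A_0E_0,\dots,A_0^{n-1}E_0]$ has rank $k$.

The state is $x=(Z,b)\in X\times\mathfrak b$, where $X\subset\mathbb R^{m\times k}$ is an immersed submanifold invariant under left multiplication by $G$ and under the flow of (11). Two choices matter most.

- The *ambient system* has $X=\mathbb R^{m\times k}$. It is the nonlinear biased system of [3] with redundant blocks removed.
- The *orbit system* of (10) has $X=GD$. It is (10) itself when $D$ has trivial stabilizer.

### B. Existence of the Embedding

**Theorem 1.** For every $X$, system (11) has an LTV embedding of order $r=\max(n-2,0)$. If $\mathfrak b\subset\operatorname{rad}\mathfrak g$, it also has one of order $r=0$.

In both cases $\pi=(w,\theta)$ is polynomial, and

$$\dot w=F_0(u)w+\Psi(u^{[r]},Y)\theta,\qquad\dot\theta=0,\qquad Y=H_0w. \tag{12}$$

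The vector $\theta=\theta(b)$ lists the monomials, up to a fixed degree, in orthonormal coordinates of $b$. The matrix $F_0$ is affine in $u$, and $\Psi$ is polynomial and linear in $Y$. The state $Z$ is a polynomial in $(w,b,u^{[r-1]})$. In the first case the dimension is $nmM+\binom{n+\dim\mathfrak b}{n}$.

*Proof.* See Appendix A.

No observability, excitation or boundedness is assumed. The second case includes every planar two-frame system with all its input biases, since the Lie algebra is then solvable.

### C. The Least Number of Input Derivatives

**Theorem 2.** For the ambient system and any $r\ge0$, the following are equivalent.

1. There is an LTV embedding of order $r$.
2. There is a preintegrator of order $r$.
3. Either $r\ge n-2$ or $\mathfrak b\subset\operatorname{rad}\mathfrak g$.

On an orbit, nonlinear relations between the columns of $Z$ can lower the order. An obstruction remains, expressed through the subalgebras

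$$\mathfrak h_j=\{e\in\mathfrak g:\ eA^iE=0\text{ for }0\le i<j\}.$$

The condition $\mathfrak h_n=0$ is the observability rank condition of the bias-free InEKF [3, proof of Thm. 3].

**Theorem 3.** Suppose that $\mathfrak h_n=0$. If the orbit system of (10) has a preintegrator of order $r$, then

$$\mathfrak b\cap\mathfrak h_{r+2}\subset\operatorname{rad}\mathfrak h_{r+2}.$$

In particular, if $\mathfrak b=\mathfrak g$, then $\mathfrak h_{r+2}$ must be solvable.

Both theorems rest on the next lemma.

**Lemma 2.** Let $Z^\circ\in\mathbb R^{m\times k}$ satisfy $AZ^\circ=Z^\circ A_0$, and put

$$\mathfrak k_j=\{e\in\mathfrak g:\ eZ^\circ A_0^iE_0=0\text{ for }0\le i<j\}.$$

Let $Z^*\in X$ satisfy $(Z^*-Z^\circ)A_0^iE_0=0$ for $0\le i\le r+1$. Given $b_*\in\mathfrak b\cap\mathfrak k_{r+2}$, let $\mathfrak i$ be the ideal of $\mathfrak k_{r+2}$ generated by $[b_*,\mathfrak k_{r+2}]$. If (11) has a preintegrator of order $r$ on $X\times\mathfrak b$, then $\mathfrak i^\infty Z^*=0$.

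*Proof.* See Appendix B.

The idea is that $r+1$ brackets with the drift turn an input direction $e$ into the bias-dependent direction $[b,e]$. Those brackets involve only $r+1$ derivatives of the output. At states where these derivatives carry no information, the filter must reproduce infinitely many independent motions on its own.

*Proof of Theorems 2 and 3.* In Lemma 2, suppose that $b_*\notin\operatorname{rad}\mathfrak k_{r+2}$. By (F3), the image of $\mathfrak i$ in the semisimple quotient is nonzero, and every term of the lower central series of $\mathfrak i$ has the same image. Hence $\mathfrak i^\infty\ne0$.

For Theorem 2, Theorem 1 and Lemma 1 give $3\Rightarrow1\Rightarrow2$. Assume 2 and $r+2<n$. There is a nonzero $\ell\in\mathbb R^k$ with $\ell^\top A_0^iE_0=0$ for $i\le r+1$. Apply Lemma 2 with $Z^\circ=0$, so that $\mathfrak k_j=\mathfrak g$, and with $Z^*=z\ell^\top$ for arbitrary $z\in\mathbb R^m$. It gives $\mathfrak i^\infty=0$. Thus every $b_*\in\mathfrak b$ lies in $\operatorname{rad}\mathfrak g$.

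For Theorem 3, take $Z^\circ=Z^*=D$, so that $\mathfrak k_j=\mathfrak h_j$. Lemma 2 gives $\mathfrak i^\infty\subset\mathfrak h_n=0$. ∎

The bound of Theorem 1 is also attained on constrained state spaces, for every $n\ge2$.

**Corollary 1.** Let $n\ge2$. Consider the chain

$$\dot z_j=-(\omega-b_\omega)^\times z_j+z_{j+1}\quad(0\le j<n),\qquad z_n=0,\qquad y=z_0,$$

with $z_j,b_\omega\in\mathbb R^3$ and with $\|z_{n-1}\|$ fixed at a positive value. The least order of an LTV embedding, or of a preintegrator, is $n-2$.

*Proof.* This is (11) with $G=\mathrm{SO}(3)$, $A=0$, $Z=[z_0,\dots,z_{n-1}]$ and $-A_0$ a shift. Theorem 1 gives the upper bound. For $r<n-2$, apply Lemma 2 with $Z^\circ=0$, $Z^*=[0,\dots,0,z_{n-1}]$ and $b_*\neq0$. Then $\mathfrak i^\infty=\mathfrak{so}(3)$, which does not annihilate $Z^*$. ∎

**Remark 1.** The proofs of all our lower bounds remain valid when the bias is confined to an arbitrarily small neighborhood of zero. They concern exact representations on the whole of $X$. They do not exclude approximate embeddings or asymptotic observers that use fewer derivatives.

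## V. Global Observer Design with Input Biases

### A. Observer Structure

Let $X$ be closed, and run (2) on either embedding of Theorem 1. The LTV system treats the monomials of $b$ as independent, so it may be unobservable even when (11) is observable. We handle this by weighting the reconstruction of [3] with the information matrix:

$$\hat x(t)=(\hat Z(t),\hat b(t))\in\arg\min_{x'\in X\times\mathfrak b}\big\|\pi(x',u^{[r-1]}(t))-\hat\zeta(t)\big\|^2_{\Omega(t)}. \tag{13}$$

The cost is a polynomial of fixed degree. A minimizer exists because $\pi$ has a polynomial left inverse and therefore a closed image. Any choice among minimizers is allowed.

### B. Global Convergence

**Assumption 1.** The true solution $x=(Z,b)$ is uniformly observable in the following sense. For every $\varrho>0$ there are $T,\alpha>0$ such that

$$\|Y'-Y\|_{L^2(t-T,t)}\ge\alpha\min\{1,\|x'(t)-x(t)\|\}$$

for all $t\ge T$ and all solutions $x'=(Z',b')$ in $X\times\mathfrak b$ with the same input and $\|b'-b\|\le\varrho$.

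This assumption refers neither to the embedding nor to the estimate.

**Theorem 4.** Let $X$ be closed, let $u^{[r]}$ be bounded, and let $\lambda>0$. For every true initial state, every bias and every $\hat\zeta(0)$, the observer (2), (13) has the following properties.

1. For all $t\ge0$, $\|\hat b(t)-b\|\le2\epsilon_0$.
2. Let $Y_t$ be the output of the solution of (11) that passes through $\hat x(t)$ at time $t$. For each $T>0$ there is $c$ such that
$$\|Y_t-Y\|_{L^2(t-T,t)}\le c\,\epsilon_0e^{-\lambda t},\qquad t\ge T.$$
For a given embedding, $c$ depends only on $T$, $\lambda$, and bounds for $\|u^{[r]}\|$ and $\|b\|+2\epsilon_0$.
3. If Assumption 1 holds, then $\|\hat x(t)-x(t)\|=O(e^{-\lambda t})$ as $t\to\infty$.

*Proof.* See Appendix C.

**Remark 2.** The design uses no bound on the bias and none of the constants in Assumption 1. Under the rank condition of [3], $D$ is invertible, and $\hat\chi=\hat ZD^{-1}$ converges at the same rate. If $Y$ is bounded and $\lambda>\sup_t\|F_0(u(t))\|$, then (3) shows that $\Omega$ is bounded. Inversion of $\Omega$ can be avoided by propagating $\eta=\Omega\hat\zeta$, which obeys $\dot\eta=-(2\lambda I+F^\top)\eta+H^\top Y$.

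## VI. Application to Inertial Navigation

### A. Classification of Landmark Configurations

Consider (5) with $M$ distinct landmarks and outputs $y^{(i)}=R^\top(d_i-p)$. Put $y=y^{(1)}$ and $s_i=y^{(i)}-y$. The dynamics are (6) together with

$$\mathcal Ds_i=Bs_i,\qquad 2\le i\le M. \tag{14}$$

The state consists of $(y,v,\gamma,s_2,\dots,s_M)$ and both biases, restricted to the values produced by actual poses. It determines $(R,p,\dot p)$ unless all landmarks lie on one vertical line. In that case the rotation about this line is unobservable.

**Theorem 5.** For this system the following hold.

1. Every landmark configuration has an LTV embedding of order one, with $24+3M$ states and a known additive term. It uses $\dot\omega$ but not $\dot a$.
2. If $M=1$, there is no preintegrator of order zero.
3. If $M\ge2$ and the landmarks lie on a non-vertical line, there is no preintegrator of order zero with linear growth.
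4. Every other configuration has an LTV embedding of order zero.

Hence the least order of an LTV embedding is one in cases 2 and 3, and zero otherwise.

*Proof.* See Appendix D.

Case 3 does not follow from Theorem 3, because the rotations fixing a line commute. Its proof compares the vehicle with a copy of itself turned through half a revolution.

### B. A GES Observer without Optimization

Write (8) as

$$\mathcal Dw_0=w_1+\Psi_0\theta,\qquad\mathcal Dw_1=w_2+\Psi_1\theta-a,\qquad\mathcal Dw_2=\Psi_2\theta,$$

with $\theta$ as in (9). Define

$$\Theta=\mathcal D^2\Psi_0+\mathcal D\Psi_1+\Psi_2\in\mathbb R^{3\times18}.$$

This matrix is used only in the analysis. A similar elimination for LTV cascades appears in [24].

**Proposition 1.** Suppose that $y,\omega,a$ and their first three derivatives are bounded. Suppose also that, for some $T,\alpha>0$,

$$\int_t^{t+T}\Theta^\top\Theta\,d\tau\succeq\alpha I\qquad\text{for all }t\ge0. \tag{15}$$

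Then the observer (2) for the embedding (8), (9), (14) is GES with rate $\lambda$. For each value of the biases and each $T>0$, condition (15) holds on an open dense set of smooth $T$-periodic motions $(R,p)$, in the $C^\infty$ topology.

*Proof.* See Appendix E.

Both biases are components of $\theta$, and $v,\gamma$ follow by inverting the triangular map (7). Their estimates therefore converge exponentially from every initial condition, even with a single landmark. If the landmarks do not lie on one vertical line, the attitude follows from $\gamma$, a suitable $s_i$ and their cross product by the SVD reconstruction of [3].

## VII. Conclusion

A constant input bias does not destroy the LTV embeddability of the systems introduced in [3], provided the output and enough input derivatives may enter the coefficients. For the ambient system, the least number of derivatives is zero when the biases lie in the radical and $\max(n-2,0)$ otherwise. No smooth finite-dimensional filter lowers this number. Under the hypotheses of Theorem 4, the embedding gives global exponential estimation of the state and bias.

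On a general group orbit, Theorems 1 and 3 give upper and lower bounds that need not coincide. We have closed this gap for flat-Earth landmark navigation, and the general case remains open. We have not analyzed measurement noise.

## Appendix

### A. Proof of Theorem 1

*General biases.* Put $Z_j=Z(-A_0)^jE_0$. By the definition of $n$, the linear map $Z\mapsto(Z_0,\dots,Z_{n-1})$ is injective, and $Z_n=\sum_{l<n}Z_lC_l$ for constant matrices $C_l\in\mathbb R^{M\times M}$.

Let $S=A+u$ and $\mathcal D=\frac d{dt}-S$. Equation (11) gives $(\mathcal D+b)Z_j=Z_{j+1}$, so

$$(\mathcal D+b)^nY=\sum_{l<n}\big((\mathcal D+b)^lY\big)C_l. \tag{16}$$

For a matrix signal $c$, define $\delta c=\dot c-[S,c]$. This is a derivation, and $c\,\mathcal D=\mathcal D\circ c-\delta c$ as operators. The matrix $\delta^jb$ is linear in $b$ and polynomial in $u^{[j-1]}$. Give it weight $j+1$, and let weights add under products. Then $\delta$ raises weight by one, and a product of weight at most $j$ depends only on $b$ and $u^{[j-2]}$.

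Moving every $\mathcal D$ to the left gives

$$(\mathcal D+b)^l=\sum_{i=0}^l\mathcal D^i\circ c_{l,i},\qquad c_{l+1,i}=c_{l,i-1}-\delta c_{l,i}+c_{l,i}b.$$

Here $c_{0,0}=I$, and coefficients outside $0\le i\le l$ are zero. By induction, $c_{l,l}=I$ and $c_{l,i}$ is a linear combination of products of weight $l-i$. Thus (16) becomes

$$\mathcal D^nY+\sum_{i<n}\mathcal D^iQ_i=0,\qquad Q_i=c_{n,i}Y-\sum_{l=i}^{n-1}c_{l,i}YC_l.$$

Define $W_0=Y$ and $W_j=\mathcal DW_{j-1}+Q_{n-j}$. Then $W_n=0$, and

$$\dot W_{j-1}=SW_{j-1}+W_j-Q_{n-j},\qquad1\le j\le n. \tag{17}$$

Each $Q_i$ is linear in $Y$, has degree at most $n$ in $b$, and involves only $u^{[n-2]}$. Hence (17) has the form (12), with $w=(W_0,\dots,W_{n-1})$ and with monomials of degree at most $n$.

It remains to express $w$ through the state. For constant $C$,

$$\mathcal D(cZ_iC)=(\delta c-cb)Z_iC+cZ_{i+1}C.$$

By induction, $W_j-Z_j$ is a sum of terms $cZ_iC$ with $i<j$ and with $c$ of weight at most $j-i$. Therefore $(Z_0,\dots,Z_{n-1})\mapsto w$ is block triangular with identity diagonal, and its coefficients are polynomial in $(b,u^{[n-3]})$. Its inverse is polynomial too. Since $\theta$ contains the coordinates of $b$, the map $\pi$ has a polynomial left inverse and is an injective immersion.

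*Biases in the radical.* Let $\tilde{\mathfrak g}=\mathfrak g+\mathbb RA$. By (F1), $\operatorname{rad}\mathfrak g$ is a solvable ideal of $\tilde{\mathfrak g}$, so $\mathfrak b\subset\operatorname{rad}\tilde{\mathfrak g}$. Choose a composition series $\mathbb R^m=K_0\supset\dots\supset K_\nu=0$ of $\tilde{\mathfrak g}$-modules. By (F2),

$$[b,S]K_i\subset K_{i+1}\qquad(b\in\mathfrak b,\ S\in\tilde{\mathfrak g}). \tag{18}$$

The matrix $z=[Z_0,\dots,Z_{n-1}]$ obeys the companion equations $\dot Z_j=(S-b)Z_j+Z_{j+1}$. Apply the preceding construction to these equations with $S$ replaced by zero. It gives a change of variables $W=U(b)z$ such that $\dot W=JW-Q(b)Y$, where $J$ is the block shift. Both $U(b)$ and its inverse are finite sums of operators $z\mapsto b^izC$ with constant $C$.

Using the same change of variables with the true $S$ gives

$$\dot W=\big(J+S+N(S,b)\big)W-Q(b)Y,\qquad N(S,b)=[U(b),S]\,U(b)^{-1}.$$

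The operator $N$ is linear in $S$ and polynomial in $b$. By (18), it sends matrices with columns in $K_i$ to matrices with columns in $K_{i+1}$. The operators $J$ and $S$ preserve each of these spaces.

Consider all products, including the empty one, of operators $J$, $S'$ and $N(S'',b)$ with $S',S''\in\tilde{\mathfrak g}$. A product containing $\nu$ factors of type $N$ vanishes. The rows of these products are therefore polynomials in $b$ of bounded degree, and they span a finite-dimensional real vector space. Stack a basis of this space into a matrix $L(b)$, starting with the rows of the identity.

The space is stable under right multiplication by each factor. Hence

$$L(b)\big(J+S+N(S,b)\big)=F_0(u)L(b)$$

with $F_0$ affine in $u$ and independent of $b$. The vector $w=L(b)W$ satisfies $\dot w=F_0(u)w-L(b)Q(b)Y$, which is (12) with $r=0$. Since $w$ contains $W$, it determines $Y$ linearly and, together with $b$, determines $Z$ polynomially. ∎

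### B. Proof of Lemma 2

The $\mathfrak k_j$ form a decreasing chain of subalgebras. The relation $AZ^\circ=Z^\circ A_0$ gives $[A,\mathfrak k_{j+1}]\subset\mathfrak k_j$.

Restrict the input to $\mathfrak k_{r+1}$ and the bias to $b=\beta b_*$, with $\beta\in\mathbb R$. We use the variables $(Z,\beta,u_0,\dots,u_{r-1},\xi)$, where $u_j$ stands for $u^{(j)}$. If $r=0$ there are no variables $u_j$, and $u_0$ below means zero.

*Step 1: Brackets.* For $e\in\mathfrak k_{r+1}$, let $f_e$ be the vector field of the system and filter with $u^{(r)}=e$. Each $f_e$ annihilates $\Pi$, and hence so do

$$V_e^0=f_e-f_0,\qquad V_e^{j+1}=[V_e^j,f_0].$$

The components other than the $\xi$-components do not depend on $\xi$. Ignoring the $\xi$-components, direct computation gives

$$V_e^j=e\,\partial_{u_{r-1-j}}\ \ (j<r),\qquad V_e^r=eZ\,\partial_Z,\qquad V_e^{r+1}=[A+u_0-b,e]Z\,\partial_Z. \tag{19}$$

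*Step 2: Dependence on the output.* Put $\Delta=Z-Z^\circ$. Let $I_j$ be the ideal of smooth functions generated by the entries of $\Delta A_0^iE_0$ for $i<j$. Let $\mathcal V_j$ be the set of vector fields that have only $\xi$-components, with coefficients in $I_j$. Along $f_0$,

$$\dot\Delta=(A+u_0-b)\Delta-\Delta A_0+(u_0-b)Z^\circ.$$

Since $u_0,b\in\mathfrak k_{r+1}$, it follows that

$$f_0I_j\subset I_{j+1},\qquad1\le j\le r+1. \tag{20}$$

Let a bar denote the fields obtained by freezing the output argument of $\Gamma$ at $Z^\circ E_0$. The $\xi$-components of the barred fields depend only on $\xi$ and the $u_j$. We claim that

$$V_e^j-\bar V_e^j\in\mathcal V_{j+1},\qquad0\le j\le r+1. \tag{21}$$

Hadamard's lemma gives $f_e-\bar f_e\in\mathcal V_1$, which proves the case $j=0$. For $j\le r$,

$$V_e^{j+1}-\bar V_e^{j+1}=[V_e^j-\bar V_e^j,\,f_0]+[\bar V_e^j,\,f_0-\bar f_0].$$

Both brackets have only $\xi$-components. The first lies in $\mathcal V_{j+2}$ by induction and (20). The second lies in $\mathcal V_1$, because (19) and $eZ^\circ E_0=0$ give $\bar V_e^jI_1\subset I_1$. This proves (21).

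*Step 3: Dimension count.* Let $\mathcal K$ be the connected subgroup of $G$ with Lie algebra $\mathfrak k_{r+2}$. Let $\Sigma$ be the immersed submanifold on which $Z\in\mathcal KZ^*$ and all $u_j$ vanish, with $\beta$ and $\xi$ free. The ideal $I_{r+2}$ vanishes on $\Sigma$.

For $e\in\mathfrak k_{r+2}$ we have $[A,e]\in\mathfrak k_{r+1}$. By (19) and (21), on $\Sigma$,

$$V_e^r=eZ\,\partial_Z+\kappa(\xi)\,\partial_\xi,\qquad V_{[A,e]}^r-V_e^{r+1}=\beta[b_*,e]Z\,\partial_Z+\kappa'(\xi)\,\partial_\xi,$$

where $\kappa$ and $\kappa'$ do not depend on $Z$ or $\beta$. Both fields are tangent to $\Sigma$.

Let $\mathfrak l$ be the set of polynomials $c(\beta)$ with coefficients in $\mathfrak k_{r+2}$ for which some field $c(\beta)Z\,\partial_Z+\kappa(\xi)\,\partial_\xi$ annihilates $\Pi|_\Sigma$. This set is a real Lie algebra. It contains $\mathfrak k_{r+2}$ and $\beta[b_*,\mathfrak k_{r+2}]$, hence $\beta\mathfrak i$, and hence $\beta^j\mathfrak i^\infty$ for every $j\ge1$.

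Fix $c\in\mathfrak i^\infty$, and let $\kappa_j$ accompany $\beta^jc$ for $1\le j\le q+1$. The vectors $\kappa_j(\xi_0)\in\mathbb R^q$ are linearly dependent. There is therefore a nonzero real polynomial $P$ such that, for all $\beta$,

$$P(\beta)\;\partial_Z\Pi(Z^*,\beta b_*,\xi_0,0)\,[cZ^*]=0.$$

Choose $\beta$ with $P(\beta)\ne0$. It can be taken arbitrarily small. Since $\Pi(\cdot,\xi_0,0)$ is an immersion, $cZ^*=0$. ∎

### C. Proof of Theorem 4

Fix $t$, and put $\zeta^\sharp=\pi(\hat x(t),u^{[r-1]}(t))$ and $\varepsilon=\zeta^\sharp-\zeta(t)$. The true state is admissible in (13). By (4) and the triangle inequality,

$$\|\varepsilon\|_{\Omega(t)}\le2\epsilon_0e^{-\lambda t}.$$

The first term of (3) gives $\|\Phi(0,t)\varepsilon\|\le2\epsilon_0$. The transition matrix leaves the $\theta$-components unchanged, and those of $\varepsilon$ include $\hat b-b$. This proves part 1.

For $t\ge T$, the second term of (3) shows that $h(\tau)=\|H\Phi(\tau,t)\varepsilon\|$ satisfies

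$$\|h\|_{L^2(t-T,t)}\le2e^{\lambda T}\epsilon_0e^{-\lambda t}. \tag{22}$$

Let $\zeta'(\tau)$ be the embedded solution of (11) through $\hat x(t)$. It obeys (12) with its own output $Y_t$, whereas $\Phi(\tau,t)\zeta^\sharp$ obeys (12) with the measured output $Y$. The two agree at $\tau=t$ and have the same $\theta$-components. The difference $\Delta$ of their $w$-components satisfies

$$\dot\Delta=F_0(u)\Delta+\Psi(u^{[r]},Y_t-Y)\,\theta(\hat b(t)),\qquad\Delta(t)=0.$$

Also $Y_t-Y=H\Phi(\cdot,t)\varepsilon+H_0\Delta$. Part 1 bounds $\theta(\hat b(t))$. Thus $d=\|Y_t-Y\|$ satisfies

$$d(\tau)\le h(\tau)+c_1\int_\tau^td(\sigma)\,d\sigma,\qquad t-T\le\tau\le t,$$

where $c_1$ depends only on $T$ and the stated bounds. Gronwall's inequality gives $\|d\|_{L^2}\le(1+c_1Te^{c_1T})\|h\|_{L^2}$. Together with (22), this proves part 2.

Finally, apply Assumption 1 with $\varrho=2\epsilon_0+1$. It gives $\min\{1,\|\hat x(t)-x(t)\|\}\le c\,\epsilon_0e^{-\lambda t}/\alpha$ for $t\ge T$, which proves part 3. ∎

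### D. Proof of Theorem 5

*Part 1.* Use (7)–(9) and (14), with the measured $s_i$ inserted in the products $Bs_i$.

*Part 2.* Set $a=b_a=0$ and $(z_0,z_1,z_2)=(y,-v,-\gamma)$. A preintegrator of order zero would restrict to one for the chain of Corollary 1 with $n=3$.

*Part 4.* Here the landmarks are either non-collinear, or at least two in number and on a vertical line. In both cases $g$ is a linear combination of the differences $d_i-d_1$ and their cross products. Hence $\gamma=\phi(s_2,\dots,s_M)$ for a known polynomial $\phi$. With $w=-v-By$, equation (6) gives

$$\mathcal Dy=w+2By,\qquad\mathcal Dw=-(B_1+B^2)y+b_a-a-\phi.$$

Together with (9) and (14), this is an embedding of order zero.

*Part 3.* All $s_i$ are fixed multiples of one unit vector $s$, and $\gamma\times s\ne0$. The output is equivalent to $(y,s)$. Suppose that a preintegrator of order zero with linear growth exists. Restrict it to $b_a=0$ and $b_\omega=\beta e_3$, where $e_1,e_2,e_3$ is the standard basis.

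Let $\mathcal R_i$ be the vector field that rotates $y,v,\gamma,s$ about $e_i$ at unit speed, and put $\mathcal S=-v\,\partial_y+\gamma\,\partial_v$. Taking zero input, and differences between constant inputs, shows that $\Pi$ is annihilated by fields

$$f=\beta\mathcal R_3+\mathcal S+\Gamma_0\,\partial_\xi,\qquad\tilde{\mathcal R}=\mathcal R_1+\Gamma_R\,\partial_\xi,\qquad\mathcal T_i=\partial_{v_i}+\Gamma_i\,\partial_\xi\quad(i=1,2,3).$$

All the $\xi$-components depend only on $(\xi,y,s)$.

By linear growth, $\tilde{\mathcal R}$ is complete. Its flow through half a revolution is a diffeomorphism

$$\sigma(x,\xi)=\big(Ox,\ \rho(\xi,y,s)\big),$$

where $O$ applies the half-turn about $e_1$ to the four vectors and leaves the bias unchanged. Since $\Pi\circ\sigma=\Pi$, the pullback $\sigma^*f$ annihilates $\Pi$. Its $x$-component is $-\beta\mathcal R_3+\mathcal S$.

Let $\Sigma=\{y=v=0,\ s=e_3\}$. On $\Sigma$, the $y$- and $s$-components of $\sigma^*f$ vanish. Its $\xi$-component there is consequently $(\partial_\xi\rho)^{-1}\Gamma_0(\rho,0,-e_3)$, a function of $\xi$ alone. Thus, on $\Sigma$,

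$$V:=\tfrac12(f-\sigma^*f)=\beta\mathcal R_3+\kappa_*(\xi)\,\partial_\xi.$$

This field is tangent to $\Sigma$ and annihilates $\Pi$.

The field $f-V-\sum_i\gamma_i\mathcal T_i$ also annihilates $\Pi$, and it has no $x$-component on $\Sigma$. Put $\kappa_0=\Gamma_0(\cdot,0,e_3)-\kappa_*$ and $\kappa_i=\Gamma_i(\cdot,0,e_3)$. Then

$$\partial_\xi\Pi\,\Big[\kappa_0(\xi)-\sum_{i=1}^3\gamma_i\kappa_i(\xi)\Big]=0\quad\text{on }\Sigma. \tag{23}$$

Let $\varphi_t$ be the local flow of $\kappa_*$ near $\xi_0$, for $|t|\le\epsilon$, and define

$$k_i(t)=\big(\partial\varphi_t(\xi_0)\big)^{-1}\kappa_i(\varphi_t(\xi_0)),\qquad0\le i\le3.$$

Neither $\epsilon$ nor the $k_i$ depend on $\beta$. Start the flow of $V$ at the point of $\Sigma$ with $\xi=\xi_0$ and $\gamma=(\mu,0,\gamma_3)$, where $\mu=\|\gamma\times s\|>0$. Let $\Lambda_\beta$ be the value of $\partial_\xi\Pi$ at this point.

Differentiate the invariance of $\Pi$ under this flow with respect to $\xi$. This shows that $\partial_\xi\Pi=\Lambda_\beta(\partial\varphi_t(\xi_0))^{-1}$ along the flow line. Equation (23) becomes

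$$\Lambda_\beta\big[k_0(t)-\gamma_3k_3(t)-\mu\cos(\beta t)\,k_1(t)-\mu\sin(\beta t)\,k_2(t)\big]=0,\qquad|t|\le\epsilon. \tag{24}$$

Let $\psi_1,\dots,\psi_l$ be an $L^2(-\epsilon,\epsilon)$-orthonormal basis of the span of all components of the $k_i$. Consider the Gram matrix of the $3l$ functions $\psi_j$, $\psi_j\cos\beta t$ and $\psi_j\sin\beta t$. It is analytic in $\beta$. By the Riemann–Lebesgue lemma it tends to $\operatorname{diag}(I,\frac12I,\frac12I)$ as $\beta\to\infty$. The functions are therefore linearly independent for all $\beta$ outside a discrete set.

For such a $\beta$, (24) forces $\Lambda_\beta k_1\equiv0$. This also holds trivially if $l=0$. At $t=0$ we obtain $\Lambda_\beta\kappa_1(\xi_0)=0$. The identity $\mathcal T_1\Pi=0$ now gives $\partial_{v_1}\Pi=0$ at the starting point, contradicting the immersion property.

The last assertion of the theorem follows from Lemma 1. ∎

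### E. Proof of Proposition 1

*Uniform observability.* Suppose that uniform observability fails on windows of length $T$. Then there is a sequence of windows and of solutions of the homogeneous LTV system, with unit initial norm, whose output energies tend to zero.

Translate the windows to $[0,T]$. By the Arzelà–Ascoli theorem, along a subsequence the coefficient signals converge in $C^2$ and the initial vectors converge. The limit system satisfies (15) on $[0,T]$ and has a nonzero solution with zero output.

Let $\vartheta\in\mathbb R^{18}$ be the parameter part of this solution. Its $s_i$-components and $w_0$ vanish. The three equations then give, in turn,

$$w_1=-\Psi_0\vartheta,\qquad w_2=-(\mathcal D\Psi_0+\Psi_1)\vartheta,\qquad\Theta\vartheta=0.$$

By (15), $\vartheta=0$, so the solution is zero. This contradiction proves uniform observability, and GES follows from Section II-D.

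*Genericity.* For a $T$-periodic motion, (15) says that the matrices $\Theta(t)$ have no common nonzero kernel vector. This is an open condition.

Fix a time $t$ and the attitude $R(t)$. By (6), $a=b_a-\gamma-(\mathcal D-B)^2y$. Hence $\Theta(t)$ is a polynomial in $(y,\dot y,\ddot y,\omega,\dot\omega)(t)$. These five vectors can be varied freely in a neighborhood by small smooth perturbations of the motion that are supported near $t$ and keep $R(t)$ fixed.

Suppose that $\Theta\vartheta$ vanishes on such a neighborhood, and hence identically as a polynomial. Write $\vartheta=(\vartheta_1,P,\vartheta_3,\vartheta_4,\vartheta_5)$ in the order of (9), with $P$ symmetric.

- The coefficient of $\ddot y$ is $3\vartheta_1^\times-\vartheta_1^\times$, so $\vartheta_1=0$.
- The coefficient of $\dot y$ is then $-3(P-(\operatorname{tr}P)I)$. Taking the trace shows that $P=0$.
- What remains is $-\vartheta_3\times y+\omega\times\vartheta_4-\vartheta_5$, so $\vartheta_3=\vartheta_4=\vartheta_5=0$.

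Thus any given nonzero vector can be removed from $\ker\Theta(t)$ by an arbitrarily small perturbation supported near $t$. Choose 18 distinct times in one period, with disjoint neighborhoods, and perturb successively. Each step lowers the dimension of the common kernel at the times treated so far, unless it is already zero. After 18 steps it is zero, which proves density. ∎
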